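# A multirate algorithm and lower evaluation bounds for contractive systems of generalized variational inequalities in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a system of $m$ generalized variational inequalities in a real Hilbert space. Each inequality involves a projection and three everywhere defined operators, one of which may depend on all the unknowns. We assume known Lipschitz constants whose matrix $N$ has spectral radius less than one. To each of the $4m$ mappings $\Phi$ we attach a number $\kappa(\Phi)$, read off from $(I-N)^{-1}$. We give an explicit algorithm that halves an error bound in each cycle, using at most $129m^2(1+\kappa(\Phi))$ evaluations of $\Phi$, for all $\Phi$ simultaneously. In infinite dimensions, if $\kappa(\Phi)\ge2$, every deterministic method needs in the worst case $\Omega(\kappa(\Phi)\log(1/\varepsilon))$ evaluations of $\Phi$ to reach relative accuracy $\varepsilon\to0$, even if all other data are known. For these mappings our counts are therefore asymptotically optimal up to a factor $O(m^2)$. For everywhere defined operators, this strengthens the strictly contractive case of a theorem of Zhang (2012).

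**MSC:** 47H05; 47H09; 47J25; 65K15

**Keywords:** variational inequality; projection method; relaxed cocoercive mapping; oracle complexity

## 1 Introduction

Variational inequalities, which go back to Stampacchia [1], describe equilibria under convex constraints. Equilibria that influence one another lead to systems of such inequalities, and these are usually solved by projection methods.

Verma [2], Chang *et al.* [3] and Huang and Noor [4] treated two coupled inequalities, and Shang *et al.* [5] treated three. Zhang [6] allowed three nonlinear operators in each of three inequalities; see [7] for related systems of inclusions. The proofs in [2–6] rest on a contraction estimate, and each iteration uses every operator and every projection. The recent gain-matrix method of Qu *et al.* [8] likewise visits every block in each iteration. With contraction factor $q$ close to one, every mapping is thus evaluated about $(1-q)^{-1}\log(1/\varepsilon)$ times. By Park and Ryu [9], this linear rate cannot be improved for a general contraction that is accessible only as a whole.

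Sliding methods evaluate different mappings at different frequencies when the problem is a monotone *sum*. They were developed for variational inequalities by Lan and Ouyang [10]. Kovalev *et al.* [11] treated two summands, one of them nonmonotone. Kovalev and Borodich [12] treated $n$ monotone summands at the price of a factor $6^n$; see also [13], and see [14] for blockwise oracles. In [12], every innermost step solves a subproblem over the constraint set. In the systems considered here, the mappings are composed, the couplings need not be monotone, and the projections are among the mappings to be counted.

This paper determines how often each mapping of a contractive system must be evaluated, up to a factor $O(m^2)$ and under the restrictions stated in the abstract. One algorithm attains all the counts at once. Each count depends on the feedback passing through the mapping concerned, and it can be far smaller than the global contraction factor suggests. In contrast with [6], existence of a solution is proved, no nonlinear operator is inverted, and $T_i$ may really depend on all the unknowns.

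Several ingredients are borrowed. Our update is a sliding form [10, 12] of Tseng's correction step [17]. The square root in the projection count is familiar from Douglas–Rachford splitting [15, 16], where the resolvent of the coupling operator is assumed to be available. Diagonal scaling of nonnegative matrices is classical [18]. The lower bounds use the resisting oracle technique [19] and chain constructions like those of [20].

Let $H\ne\{0\}$ be a real Hilbert space and let $m\ge2$. Indices are read modulo $m$, and $\|x\|_\infty=\max_i\|x_i\|$ on $H^m$. Let $C_i\subset H$ be nonempty, closed and convex, with metric projection $P_i$. Given $T_i:H^m\to H$, $f_i,g_i:H\to H$ and $s_i>0$, we seek $x\in H^m$ such that $g_i(x_i)\in C_i$ and
$$\langle s_iT_i(x)+g_i(x_i)-f_i(x_{i+1}),\,\xi-g_i(x_i)\rangle\ge0,\qquad \forall \xi\in C_i,\quad i=1,\dots,m. \tag{1.1}$$
Put
$$U_i(x)=x_{i+1}-s_iT_i(x),\qquad V_i(x)=f_i(x_{i+1})-x_{i+1},\qquad W_i(x)=x_i-g_i(x_i).$$
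Then (1.1) is equivalent to
$$x_i=W_i(x)+P_i\bigl(U_i(x)+V_i(x)\bigr),\qquad i=1,\dots,m. \tag{1.2}$$
Two special cases connect this problem with earlier work.

(I) For $m=3$ and $C_i=C$, it is the projection system [6, (1.5)] with fixed step sizes.

(II) For $f_i=g_i=I$ and $m\in\{2,3\}$, it gives systems of the type studied in [2–5].

**Assumption (H).** There are nonnegative constants $a_{ij},b_i,c_i,d_i$, with $d_i\le a_{i,i+1}$, such that:

1. As a function of $x_j$, with the other variables fixed, $U_i$ is $a_{ij}$-Lipschitz.
2. As a function of $x_{i+1}$, with the other variables fixed, $U_i(x)-a_{i,i+1}x_{i+1}$ is $2d_i$-Lipschitz.
3. $f_i-I$ is $b_i$-Lipschitz and $g_i-I$ is $c_i$-Lipschitz.

Condition 2 is no restriction, since it always holds with $d_i=a_{i,i+1}$. It allows us to profit from a small step $s_i$.

Define the $m\times m$ matrices
$$N^\circ_{ij}=a_{ij}+b_i\mathbf 1_{\{j=i+1\}},\qquad N=N^\circ+\operatorname{diag}(c_i).$$
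When the spectral radius $\operatorname{spr}(N)$ is less than one, put $G=(I-N)^{-1}=\sum_{k\ge0}N^k$ and
$$\begin{aligned}
\kappa(T_i)&=d_iG_{i+1,i}+\sum_{j\ne i+1}a_{ij}G_{ji}, &\qquad \kappa(f_i)&=b_iG_{i+1,i},\\
\kappa(g_i)&=c_iG_{ii}, & \kappa(P_i)&=\sqrt{(1-c_i)G_{ii}}.
\end{aligned}\tag{1.3}$$

## 2 Preliminaries

Throughout this section, (H) holds and $\operatorname{spr}(N)<1$. Evaluating $U_i,V_i,W_i$ is the same as evaluating $T_i,f_i,g_i$, respectively, and we give them the same numbers $\kappa$. Let $\mathcal F$ be the family of the $4m$ mappings $U_i,V_i,W_i,P_i$.

For $\Phi\in\{U_i,V_i,W_i\}$, define numbers $0\le d_j(\Phi)\le a_j(\Phi)\le N_{ij}$ as follows. Set $a_j(U_i)=a_{ij}$, $a_{i+1}(V_i)=b_i$ and $a_i(W_i)=c_i$, with all other $a_j(\Phi)$ equal to zero. Set $d_j(\Phi)=a_j(\Phi)$, except that $d_{i+1}(U_i)=d_i$. Write
$$L_\Phi x=\sum_ja_j(\Phi)x_j,\qquad E_\Phi=L_\Phi-\Phi .$$
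The symbol $\Delta$ denotes the difference of the values at two points. Changing one variable at a time in (H), and recalling (1.3), we have
$$\|\Delta\Phi\|\le\sum_ja_j(\Phi)\|\Delta x_j\|,\qquad \|\Delta E_\Phi\|\le2\sum_jd_j(\Phi)\|\Delta x_j\|,\qquad \kappa(\Phi)=\sum_jd_j(\Phi)G_{ji}. \tag{2.1}$$
Put
$$\mu_i=1-c_i>0,\qquad \omega_i=\frac1{2mG_{ii}},\qquad \tau_i=\sqrt{\mu_i/\omega_i}=\sqrt{2m}\,\kappa(P_i).$$
The identity $G=I+NG$ gives
$$\kappa(P_i)^2=\mu_iG_{ii}=1+\sum_jN^\circ_{ij}G_{ji}\ge1. \tag{2.2}$$

The algorithm uses the weights provided by the next lemma. Inequalities between vectors or matrices are understood entrywise.

**Lemma 2.1.** *Let $\Omega=\operatorname{diag}(\omega_i)$.*

(a) *If $h>0$ and $Nh<h$, then $G_{ji}h_i\le G_{ii}h_j$ for all $i,j$.*

(b) *There are $h,h'>0$ with $(N+\Omega)h<h$ and $(N+\Omega)^{\mathsf T}h'<h'$.*

*Proof.* (a) Fix $i$ and let $\gamma=\max_jG_{ji}/h_j>0$. For $j\ne i$,
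$$G_{ji}=\sum_kN_{jk}G_{ki}\le\gamma(Nh)_j<\gamma h_j.$$
Hence the maximum is attained at $j=i$.

(b) The vector $h^0=G\mathbf 1$ satisfies $Nh^0<h^0$. By (a), $G\Omega h^0\le\frac12h^0$, so $\operatorname{spr}(G\Omega)\le\frac12$. Therefore
$$G':=(I-N-\Omega)^{-1}=\sum_{k\ge0}(G\Omega)^kG\ge I.$$
Take $h=G'\mathbf 1$ and $h'=G'^{\mathsf T}\mathbf 1$. □

We now rescale. Replace the unknown $x_i$ by $x_i/h_i$, divide the $i$th equation of (1.2) by $h_i$, and replace $C_i$ by $h_i^{-1}C_i$. The new system again has the form (1.2) and satisfies (2.1), with $a_j(\Phi)$ and $d_j(\Phi)$ multiplied by $h_j/h_i$. One evaluation of a new mapping costs one evaluation of the old one. The matrices $N$ and $G$ are conjugated by a diagonal matrix, so $c_i$, $G_{ii}$ and all the numbers $\kappa(\Phi)$ are unchanged.

We work in the new variables until the end of the proof of Theorem 3.1. With $\pi_i=h_ih_i'$, we then have
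$$\sum_jN_{ij}<1-\omega_i,\qquad \sum_i\pi_iN_{ij}<(1-\omega_j)\pi_j. \tag{2.3}$$

Let $Z=H^m\times H^m\times H^m$. For $z=(x,w,y)\in Z$, write
$$u_i=w_i+y_i,\qquad p_i^\pm=w_i\pm\tau_iy_i.$$
Primes denote the same quantities for $z'\in Z$. Equip $Z$ with the inner product $[\cdot,\cdot]$ whose norm is given by
$$\|z\|_Z^2=\frac12\sum_i\pi_i\Bigl(\mu_i\|x_i-w_i\|^2+\mu_i\|y_i\|^2+\omega_i\|x_i\|^2+\omega_i\|u_i\|^2\Bigr). \tag{2.4}$$
Let $R_ip=2\mu_i^{-1}P_i(\mu_ip)-p$. This is the reflection in $\mu_i^{-1}C_i$, so it is nonexpansive. Define a linear operator $K$ and mappings $B_\Phi$ on $Z$ by
$$[Kz,z']=\sum_i\pi_i\Bigl(\mu_i\langle x_i-w_i,x_i'\rangle+\Bigl\langle\mu_iu_i-\sum_jN^\circ_{ij}x_j,\,u_i'\Bigr\rangle+\frac{\mu_i}{2\tau_i}\langle p_i^-,(p_i^-)'\rangle\Bigr)$$
and
$$[B_\Phi z,z']=\begin{cases}\pi_i\langle E_\Phi x,u_i'\rangle,&\Phi=U_i\text{ or }V_i,\\[2pt] \pi_i\langle E_\Phi x,x_i'\rangle,&\Phi=W_i,\\[2pt] -\dfrac{\pi_i\mu_i}{2\tau_i}\langle R_ip_i^+,(p_i^-)'\rangle,&\Phi=P_i.\end{cases}$$
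Evaluating $B_\Phi$ takes one evaluation of $\Phi$. Finally, for $x\in H^m$ let $\Lambda x=(x,w,y)$ be determined by
$$\mu_iw_i=x_i-W_i(x),\qquad \mu_iu_i=U_i(x)+V_i(x). \tag{2.5}$$

In the following algorithm, each mapping has its own clock.

**Algorithm 2.2.** For $\Phi\in\mathcal F$, put
$$M_\Phi=\lceil64m^2(1+\kappa(\Phi))\rceil,\qquad \lambda_\Phi=\frac{M_\Phi}{8m}.$$
Choose $x^0\in H^m$ and set $z^0=\Lambda x^0$. One cycle computes $z^{k+1}$ from $z^k$ as follows.

1. Set $v_\Phi=z^k$ for every $\Phi\in\mathcal F$.
2. As $t$ runs through $[0,1)$, let $z(t)$ solve, with the current values of the $v_\Phi$,
$$Kz(t)+\sum_{\Phi\in\mathcal F}\bigl(B_\Phi v_\Phi+\lambda_\Phi(z(t)-v_\Phi)\bigr)=0. \tag{2.6}$$
3. At the end of each interval $[(l-1)/M_\Phi,\,l/M_\Phi)$, $1\le l\le M_\Phi$, let $\bar z$ be the mean of $z(t)$ over that interval, and replace $v_\Phi$ by
$$v_\Phi^+=\bar z-\lambda_\Phi^{-1}(B_\Phi\bar z-B_\Phi v_\Phi). \tag{2.7}$$
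4. Set $z^{k+1}=\int_0^1z(t)\,dt$, and let $x^{k+1}$ be its first component.

The function $z(t)$ is piecewise constant, so all the integrals are finite sums. The operator $K+\sum_\Phi\lambda_\Phi I$ acts through a fixed real $3m\times3m$ matrix, which is invertible by Lemma 2.3(b) below. Thus, apart from evaluating the given mappings, the algorithm only forms linear combinations of vectors.

We need two more lemmas and a definition.

**Lemma 2.3.** *Let $A=K+\sum_{\Phi\in\mathcal F}B_\Phi$.*

(a) *The zeros of $A$ are exactly the points $\Lambda x^*$, where $x^*$ solves* (1.2).

(b) *There are positive semidefinite quadratic forms $Q_\Phi$ on $Z$ such that*
$$[\Delta B_\Phi,\Delta z]\ge-Q_\Phi(\Delta z),\qquad [Kz,z]\ge\|z\|_Z^2+\sum_\Phi Q_\Phi(z).$$

(c) *$B_\Phi$ is Lipschitz on $Z$ with constant $8m(1+\kappa(\Phi))\le\lambda_\Phi$.*

*Proof.* (a) The vectors $x_i'$, $u_i'$ and $(p_i^-)'$ can be prescribed independently. Hence $Az=0$ if and only if (2.5) holds and $p_i^-=R_ip_i^+$ for all $i$. The last equation says that $w_i$ is the projection of $w_i+\tau_iy_i$ onto $\mu_i^{-1}C_i$, that is, $y_i$ is normal to this set at $w_i$. This is equivalent to $\mu_iw_i=P_i(\mu_iu_i)$, which under (2.5) is (1.2).

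(b) For $\Phi\in\{U_i,V_i,W_i\}$ and any $\xi\in H$, (2.1) gives
$$\langle\Delta E_\Phi,\xi\rangle\ge\sum_ja_j(\Phi)\bigl(\langle\Delta x_j,\xi\rangle-\|\Delta x_j\|\|\xi\|\bigr)\ge-\frac12\sum_ja_j(\Phi)\|\Delta x_j-\xi\|^2.$$
Together with the nonexpansiveness of $R_i$, this proves the first inequality with
$$Q_\Phi(z)=\frac{\pi_i}2\sum_ja_j(\Phi)\|x_j-u_i\|^2\quad(\Phi=U_i,V_i),\qquad Q_{W_i}=0,$$
$$Q_{P_i}(z)=\frac{\pi_i\mu_i}{4\tau_i}\bigl(\|p_i^+\|^2+\|p_i^-\|^2\bigr).$$
Since $\|p_i^-\|^2-\|p_i^+\|^2=-4\tau_i\langle w_i,y_i\rangle$, we obtain
$$\begin{aligned}[Kz,z]-\sum_\Phi Q_\Phi(z)={}&\sum_i\pi_i\mu_i\bigl(\|x_i\|^2+\|u_i\|^2-\langle w_i,x_i+y_i\rangle\bigr)\\&-\frac12\sum_{i,j}\pi_iN^\circ_{ij}\bigl(\|u_i\|^2+\|x_j\|^2\bigr).\end{aligned}$$
By (2.3), $\sum_jN^\circ_{ij}\le\mu_i-\omega_i$ and $\sum_i\pi_iN^\circ_{ij}\le(\mu_j-\omega_j)\pi_j$. The right-hand side is therefore at least
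$$\sum_i\pi_i\Bigl(\frac{\mu_i+\omega_i}2\bigl(\|x_i\|^2+\|u_i\|^2\bigr)-\mu_i\langle w_i,x_i+y_i\rangle\Bigr).$$
Since $u_i=w_i+y_i$, this equals $\|z\|_Z^2$.

(c) Let $\Phi\in\{U_i,V_i,W_i\}$ and $\kappa=\kappa(\Phi)$. By (2.3), Lemma 2.1(a) applies to $N$ with the vector $\mathbf 1$, and its proof applies to $N^{\mathsf T}$ with the vector $\pi$. Thus
$$G_{ji}\le G_{ii},\qquad \pi_jG_{jk}\le\pi_kG_{jj}\qquad\text{for all }j,k.$$
Using $d_j(\Phi)\le N_{ij}$ and (2.3), we get
$$\sum_jd_j(\Phi)(G_{ii}-G_{ji})\le\sum_jN_{ij}(G_{ii}-G_{ji})\le G_{ii}-(NG)_{ii}=1$$
and, for each $j$,
$$d_j(\Phi)(\pi_iG_{jj}-\pi_jG_{ji})\le\sum_kN_{kj}(\pi_kG_{jj}-\pi_jG_{jk})\le\pi_j\bigl(G_{jj}-(GN)_{jj}\bigr)=\pi_j.$$
Consequently,
$$\sum_jd_j(\Phi)G_{ii}\le1+\kappa,\qquad \max_j\frac{\pi_i}{\pi_j}d_j(\Phi)G_{jj}\le1+\kappa. \tag{2.8}$$

By (2.4), $\sum_j\pi_j\omega_j\|\Delta x_j\|^2\le2\|\Delta z\|_Z^2$, and both $\|u_i'\|^2$ and $\|x_i'\|^2$ are at most $2\|z'\|_Z^2/(\pi_i\omega_i)$. By (2.1), the Cauchy–Schwarz inequality and (2.8), the Lipschitz constant of $B_\Phi$ is at most
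$$4\Bigl(\sum_j\frac{\pi_i\,d_j(\Phi)^2}{\pi_j\omega_i\omega_j}\Bigr)^{1/2}=8m\Bigl(\sum_jd_j(\Phi)G_{ii}\cdot\frac{\pi_i}{\pi_j}d_j(\Phi)G_{jj}\Bigr)^{1/2}\le8m(1+\kappa).$$

It remains to treat $P_i$. We have $p_i^\pm=u_i+(\pm\tau_i-1)y_i$, and $\tau_i\ge1$ by (2.2). Hence
$$\|p_i^\pm\|^2\le\Bigl(\frac1{\omega_i}+\frac{4\tau_i^2}{\mu_i}\Bigr)\bigl(\omega_i\|u_i\|^2+\mu_i\|y_i\|^2\bigr)\le\frac{10\|z\|_Z^2}{\pi_i\omega_i}.$$
So $B_{P_i}$ has Lipschitz constant at most $5\mu_i/(\tau_i\omega_i)=5\tau_i\le5m\,\kappa(P_i)$. □

For the lower bounds, let $X$ be an infinite-dimensional real Hilbert space with a fixed unit vector $e_0$. An orthonormal family $(e_k)_{k\in\mathbb Z}$ extending $e_0$ defines a *shift* $S$: the unitary operator with $Se_k=e_{k+1}$ that is the identity on the orthogonal complement of the family.

For $0\le\rho<1$, call $\varphi=\sum_k\alpha_ke_k$ *$\rho$-spread* if all $\alpha_k\ge0$ and
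$$\alpha_{k+1}\ge\rho\alpha_k\quad(k\ge0),\qquad \alpha_{k-1}\ge\rho\alpha_k\quad(k<0).$$
Nonnegative combinations of $\rho$-spread vectors are $\rho$-spread.

**Lemma 2.4.** *Suppose that, in each of $n$ rounds, a deterministic procedure submits finitely many vectors and receives their images under $S$ and $S^{-1}$. It then outputs finitely many vectors. The family $(e_k)$ can be chosen so that*
$$\|\hat\varphi-\varphi\|\ge\rho^{n+1}\|\varphi\|$$
*for every output $\hat\varphi$ and every $\rho$-spread vector $\varphi$.*

*Proof.* After the submission in round $l$, choose orthonormal vectors $e_l,e_{-l}$ orthogonal to the earlier $e_k$ and to all vectors submitted so far. For a submitted vector $\xi$, return
$$\xi+\sum_{|k|<l}\langle\xi,e_k\rangle(e_{k\pm1}-e_k).$$
At the end, choose the $e_k$ with $|k|>n$ orthonormal and orthogonal to the earlier $e_k$, to all submitted vectors and to all outputs. The answers given are then the true values $S^{\pm1}\xi$. Moreover,
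$$\|\hat\varphi-\varphi\|^2\ge\sum_{k\ge0}\alpha_{k+n+1}^2+\sum_{k<0}\alpha_{k-n-1}^2\ge\rho^{2(n+1)}\|\varphi\|^2.\qquad\square$$

**Definition 2.5.** A *deterministic method with $n$ evaluations of $\Phi$* knows the constants in (H), a starting point $x^0$, and all the data other than $\Phi$. It evaluates $\Phi$ at $n$ points, each an arbitrary function of the earlier answers, and then outputs a point $\hat x\in H^m$. If $\Phi$ is a projection, the corresponding set is accessible only through these evaluations.

## 3 Main results

**Theorem 3.1.** *Assume* (H) *and $\operatorname{spr}(N)<1$. Then* (1.1) *has a unique solution $x^*$. For every $x^0\in H^m$, the iterates of Algorithm* 2.2, *expressed in the original variables, satisfy*
$$\|x^k-x^*\|_\infty\le\Gamma\,2^{-k}\|x^0-x^*\|_\infty,\qquad \Gamma=\frac{\max_ih_i}{\min_ih_i}\Bigl(\frac{10\sum_i\pi_i/\mu_i}{\min_i\pi_i\omega_i}\Bigr)^{1/2}.$$
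*The number $\Gamma$ depends only on the constants in* (H). *The initialization evaluates each operator once. Each cycle evaluates each $\Phi\in\{T_i,f_i,g_i,P_i:1\le i\le m\}$ at most*
$$129\,m^2\bigl(1+\kappa(\Phi)\bigr)$$
*times.*

*Proof.* By Lemma 2.3(b) and (c), $A$ is strongly monotone and Lipschitz on $Z$. It therefore has a unique zero $z^*$. By Lemma 2.3(a), the system has a unique solution $x^*$, and $z^*=\Lambda x^*$.

Consider the cycle starting from $z^k$. For $\Phi\in\mathcal F$ and the current value of $v_\Phi$, put
$$\psi_\Phi(t)=\bigl[B_\Phi v_\Phi+\lambda_\Phi(z(t)-v_\Phi)-B_\Phi z^*,\;z(t)-z^*\bigr]+Q_\Phi(z(t)-z^*).$$
Subtract $Az^*=0$ from (2.6) and take the inner product with $z(t)-z^*$. Lemma 2.3(b) yields
$$\|z(t)-z^*\|_Z^2+\sum_\Phi\psi_\Phi(t)\le0. \tag{3.1}$$

Fix $\Phi$ and one of its $M_\Phi$ intervals, say $J$. On $J$, the vector $v=v_\Phi$ is constant, so $\psi_\Phi(t)$ is a fixed convex function of $z(t)$. By (2.7),
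$$B_\Phi v+\lambda_\Phi(\bar z-v)=B_\Phi\bar z+\lambda_\Phi(v^+-v).$$
Jensen's inequality and Lemma 2.3(b) now give
$$\begin{aligned}\int_J\psi_\Phi\,dt&\ge\frac1{M_\Phi}\Bigl([B_\Phi\bar z-B_\Phi z^*,\bar z-z^*]+Q_\Phi(\bar z-z^*)+\lambda_\Phi[v^+-v,\bar z-z^*]\Bigr)\\&\ge\frac1{8m}[v^+-v,\bar z-z^*].\end{aligned}$$
We also have the identity
$$2[v^+-v,\bar z-z^*]=\|v^+-z^*\|_Z^2-\|v-z^*\|_Z^2+\|\bar z-v\|_Z^2-\|\bar z-v^+\|_Z^2.$$
By (2.7) and Lemma 2.3(c), $\|\bar z-v^+\|_Z\le\|\bar z-v\|_Z$. Hence
$$\int_J\psi_\Phi\,dt\ge\frac1{16m}\bigl(\|v^+-z^*\|_Z^2-\|v-z^*\|_Z^2\bigr).$$
Summing over the intervals of $\Phi$, we get
$$\int_0^1\psi_\Phi\,dt\ge-\frac1{16m}\|z^k-z^*\|_Z^2.$$
There are $4m$ mappings in $\mathcal F$, so integrating (3.1) gives
$$\|z^{k+1}-z^*\|_Z^2\le\int_0^1\|z(t)-z^*\|_Z^2\,dt\le\frac14\|z^k-z^*\|_Z^2. \tag{3.2}$$

Next we estimate the initial error. Let $D=\|x^0-x^*\|_\infty$ in the rescaled variables. By (2.1), (2.3) and (2.5), the components of $z^0-z^*$ satisfy
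$$\|\Delta u_i\|\le D,\qquad \|\Delta x_i-\Delta w_i\|\le\frac{2D}{\mu_i},\qquad \|\Delta y_i\|\le D+\frac{1+c_i}{\mu_i}D=\frac{2D}{\mu_i}.$$
Thus $\|z^0-z^*\|_Z^2\le5D^2\sum_i\pi_i/\mu_i$. On the other hand, (2.4) gives
$$\|x_i^k-x_i^*\|^2\le\frac{2}{\pi_i\omega_i}\|z^k-z^*\|_Z^2.$$
Combining these estimates with (3.2) and undoing the scaling proves the error bound.

Finally, $B_\Phi$ is evaluated only at $v_\Phi$ and at $\bar z$ for each interval of $\Phi$. This makes $2M_\Phi\le129m^2(1+\kappa(\Phi))$ evaluations per cycle. □

We now return to the original variables and show that the numbers (1.3) give lower bounds as well.

**Theorem 3.2.** *Let $H$ be infinite-dimensional, and fix constants as in* (H) *with $\operatorname{spr}(N)<1$. Let $\Phi$ be one of $T_i,f_i,g_i,P_i$, put $\kappa=\kappa(\Phi)$, and set*
$$\rho=\frac{\kappa}{\kappa+1}\quad\text{if }\Phi\in\{T_i,f_i,g_i\},\qquad \rho=\frac{\kappa-1}{\kappa+1}\quad\text{if }\Phi=P_i.$$
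*For every deterministic method with $n$ evaluations of $\Phi$, there are a system satisfying* (H) *and a starting point $x^0\ne x^*$ such that*
$$\|\hat x-x^*\|_\infty\ge\rho^{n+1}\|x^0-x^*\|_\infty. \tag{3.3}$$
*The same holds among systems with a common set $C_1=\dots=C_m=C$. In that case, for $\Phi=P_i$, the number $n$ counts all evaluations of $P_C$.*

*Proof.* In each construction below, a mapping $\Psi\in\{U_j,V_j,W_j\}$ that is not specified is taken to be $L_\Psi$. The mappings $U_j,V_j,W_j$ determine $T_j,f_j,g_j$. By Theorem 3.1, any solution that we exhibit is the only one.

*Step 1: operators.* Let $X=H$, $C_j=H$ for all $j$, and $x^0=0$. Regard $\Phi$ as the corresponding member of $\{U_i,V_i,W_i\}$. For a shift $S$, put
$$\Phi(x)=L_\Phi x+(S-I)\sum_jd_j(\Phi)x_j+e_0.$$
The coefficient of $x_j$ is $(a_j(\Phi)-d_j(\Phi))I+d_j(\Phi)S$. It has norm at most $a_j(\Phi)$ and differs from $a_j(\Phi)I$ by at most $2d_j(\Phi)$. So (H) holds.

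The vector
$$\varphi=\frac1{1+\kappa}\sum_{k\ge0}\rho^ke_k$$
satisfies $\varphi=\kappa(S-I)\varphi+e_0$. Put $x_j^*=G_{ji}\varphi$. By (2.1), $\Phi(x^*)=L_\Phi x^*+\varphi$, and then $G=I+NG$ shows that $x^*$ solves (1.2).

Every $x_j^*$ is $\rho$-spread. One evaluation of $\Phi$ can be simulated by one round of Lemma 2.4, and that lemma gives (3.3).

*Step 2: one projection.* Identify $H$ with $Y=X\oplus X$. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto
$$Y_1=\{(\xi,S\xi):\xi\in X\},\qquad Y_2=\{(\xi,\xi):\xi\in X\}.$$
Then $\Pi_1(\xi,\xi')=\frac12(\xi+S^{-1}\xi',\,S\xi+\xi')$, so one evaluation of $\Pi_1$ takes one round.

Let $C_i=Y_1$, let $C_j=Y_2$ for $j\ne i$, let $x^0=0$, and put
$$U_i(x)=\sum_{j\ne i}a_{ij}x_j+a_{ii}\Pi_2x_i+(2e_0,0).$$
Assumption (H) holds, because $i+1\ne i$.

Set $q=1-\kappa^{-2}$. Then $q(1+\rho)^2=4\rho$ and $1-q(1+\rho)/2=1/\kappa$. Comparing coefficients shows that $\varphi=\kappa\sum_{k\in\mathbb Z}\rho^{|k|}e_k$ satisfies
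$$\varphi=\frac q4(2I+S+S^{-1})\varphi+e_0. \tag{3.4}$$
Define
$$x_i^*=\mu_i^{-1}(\varphi,S\varphi),\qquad x_j^*=\frac{G_{ji}}{G_{ii}}\Pi_2x_i^*\quad(j\ne i).$$
For $j\ne i$, the right-hand side of (1.2) at $x^*$ is
$$\sum_kN_{jk}\Pi_2x_k^*=\frac{(NG)_{ji}}{G_{ii}}\Pi_2x_i^*=x_j^*.$$
For the index $i$, (2.2) gives
$$(U_i+V_i)(x^*)=q\,\Pi_2(\varphi,S\varphi)+(2e_0,0).$$
By (3.4), $\Pi_1$ maps this vector to $(\varphi,S\varphi)=\mu_ix_i^*$. Hence $x^*$ solves (1.2).

Both $\varphi$ and $S\varphi$ are $\rho$-spread, and therefore so are both coordinates of every $x_j^*$. Lemma 2.4 gives (3.3).

*Step 3: a common set.* Keep the notation of Step 2, and put
$$\zeta_j=(U_j+V_j)(x^*)\in Y,\qquad r=\max_j\|\zeta_j\|.$$
The number $r>0$ does not depend on the family $(e_k)$. Now identify $H$ with $Y\oplus\mathbb R$, and consider the closed convex set
$$C=\bigl\{(\zeta,t):0\le t\le1,\ \|\zeta\|\le r,\ \operatorname{dist}(\zeta,Y_1)\le2rt,\ \operatorname{dist}(\zeta,Y_2)\le2r(1-t)\bigr\}.$$
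If $\|\zeta\|\le r$, then
$$P_C(\zeta,-2r^2)=(\Pi_1\zeta,0),\qquad P_C(\zeta,1+2r^2)=(\Pi_2\zeta,1). \tag{3.5}$$
Indeed, $(\Pi_1\zeta,0)\in C$, and for every $(\zeta',t)\in C$,
$$\langle\zeta-\Pi_1\zeta,\zeta'-\Pi_1\zeta\rangle-2r^2t\le r\operatorname{dist}(\zeta',Y_1)-2r^2t\le0.$$
The second formula follows in the same way.

Extend the operators of Step 2 to $H$ by the same formulas, with $\Pi_2$ acting as the identity on $\mathbb R$. Let $t_i=0$ and $t_j=1$ for $j\ne i$, and put
$$\tilde x_j=(x_j^*,t_j/\mu_j),\qquad x_j^0=(0,t_j/\mu_j).$$
Add to each $U_j$ a constant vector in $\{0\}\oplus\mathbb R$, chosen so that the last coordinate of $(U_j+V_j)(\tilde x)$ is $-2r^2$ for $j=i$ and $1+2r^2$ for $j\ne i$. These constants do not depend on $(e_k)$. By (3.5), $\tilde x$ solves the system with common set $C$.

It remains to simulate $P_C$ by one round. The point $P_C(\zeta,t)$ is the nearer of the projections of $(\zeta,t)$ onto
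$$C'=C\cap\{t\le\tfrac12\},\qquad C''=C\cap\{t\ge\tfrac12\}.$$
In $C''$, the constraint involving $Y_1$ is redundant, so $C''$ does not depend on $S$. In $C'$, the constraint involving $Y_2$ is redundant, so membership depends only on $t$, $\|\Pi_1\zeta\|$ and $\|\zeta-\Pi_1\zeta\|$. The projection onto $C'$ therefore has the form
$$\bigl(\alpha\Pi_1\zeta+\alpha'(\zeta-\Pi_1\zeta),\,t'\bigr),$$
where $\alpha,\alpha',t'$ are determined by those three numbers. Thus $P_C(\zeta,t)$ can be computed once $\Pi_1\zeta$ is known, and Lemma 2.4 again gives (3.3). □

**Remark 3.3.** Suppose that a deterministic method guarantees $\|\hat x-x^*\|_\infty\le\varepsilon\|x^0-x^*\|_\infty$ throughout the class (H) in infinite dimensions, where $0<\varepsilon<1$. By (3.3),
$$n+1\ge\kappa\log\frac1\varepsilon\quad\text{for an operator},\qquad n+1\ge\frac{\kappa-1}2\log\frac1\varepsilon\quad\text{for a projection}.$$
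For $\kappa\ge2$, both bounds are at least $\frac16(1+\kappa)\log(1/\varepsilon)$. For $\varepsilon\le1/(2\Gamma)$, Algorithm 2.2 needs at most $2\log_2(1/\varepsilon)$ cycles.

The algorithm is therefore optimal up to a factor $O(m^2)$ as $\varepsilon\to0$, simultaneously for all $\Phi$ with $\kappa(\Phi)\ge2$. Every other mapping is evaluated $O(m^2)$ times per cycle. We do not claim optimality for those mappings, nor that the factor $m^2$ is sharp.

We next specialize to the setting of [6]. Recall that $T$ is relaxed $(\gamma,\delta)$-cocoercive if
$$\langle\Delta T,\Delta x\rangle\ge-\gamma\|\Delta T\|^2+\delta\|\Delta x\|^2.$$
If $T$ is also $\beta$-Lipschitz, expanding the square shows that $I-sT$ is Lipschitz with constant $(1-2s\delta+2s\gamma\beta^2+s^2\beta^2)^{1/2}$. The numbers $\theta_{3i-2},\theta_{3i-1},\theta_{3i}$ of [6, Theorem 3.1] are these constants for $I-s_iT_i$, $I-f_i$ and $I-g_i$. That theorem assumes $\theta_6,\theta_9<1$ and
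$$(\theta_1+\theta_2)(\theta_4+\theta_5)(\theta_7+\theta_8)\le(1-\theta_3)(1-\theta_6)(1-\theta_9). \tag{3.6}$$
Taking equal first arguments in [6, Definition 2.8] shows that $T_i$ there depends on $x_{i+1}$ only. Let $\beta_i$ be its Lipschitz constant.

**Corollary 3.4.** *Let $m=3$, and let the operators satisfy the hypotheses of* [6, Theorem 3.1] *on all of $H$, with strict inequality in* (3.6). *Put*
$$a_i=\min\{\theta_{3i-2},1+s_i\beta_i\},\qquad b_i=\theta_{3i-1},\qquad c_i=\theta_{3i},\qquad q=\prod_{i=1}^3\frac{a_i+b_i}{1-c_i}<1.$$
*Then Theorem* 3.1 *applies, with*
$$\kappa(T_i)=\frac{\min\{a_i,s_i\beta_i\}}{a_i+b_i}\cdot\frac q{1-q},\qquad \kappa(f_i)=\frac{b_i}{a_i+b_i}\cdot\frac q{1-q},$$
$$\kappa(g_i)=\frac{c_i}{(1-c_i)(1-q)},\qquad \kappa(P_i)=\frac1{\sqrt{1-q}},$$
*where $0/0$ is read as $0$.*

*Proof.* Strict inequality in (3.6) forces $\theta_3<1$, so all $c_i<1$. The mapping $I-s_iT_i$ is $a_i$-Lipschitz, which implies $a_i\ge1-s_i\beta_i$. Thus $|1-a_i|\le s_i\beta_i$, and $(1-a_i)I-s_iT_i$ is Lipschitz with constant $2\min\{a_i,s_i\beta_i\}$. Hence (H) holds with $a_{i,i+1}=a_i$, all other $a_{ij}=0$, and $d_i=\min\{a_i,s_i\beta_i\}$.

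The eigenvalues $\lambda$ of $N$ satisfy $\prod_i(\lambda-c_i)=\prod_i(a_i+b_i)$, so $\operatorname{spr}(N)<1$. Following the equations
$$\mu_jG_{ji}=\mathbf 1_{\{j=i\}}+(a_j+b_j)G_{j+1,i}$$
around the cycle gives $\mu_iG_{ii}=1/(1-q)$ and $(a_i+b_i)G_{i+1,i}=q/(1-q)$. Substitute these values into (1.3). □

**Corollary 3.5.** *Let $m=3$, $C_i=C$ and $f_i=g_i=I$. Let each $T_i$ depend only on $x_{i+1}$ and be $\nu$-strongly monotone and $\beta$-Lipschitz on $H$, where $\beta\ge2\nu>0$. Let $s_i=s\le\nu/\beta^2$. As $\varepsilon\to0$, Algorithm* 2.2 *reaches relative accuracy $\varepsilon$ with*
$$O\Bigl(\frac\beta\nu\log\frac1\varepsilon\Bigr)\ \text{evaluations of each }T_i\qquad\text{and}\qquad O\Bigl(\frac1{\sqrt{s\nu}}\log\frac1\varepsilon\Bigr)\ \text{projections}.$$
*The implied constants are absolute. If $H$ is infinite-dimensional, both orders are optimal among deterministic methods.*

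*Proof.* Put $a=(1-2s\nu+s^2\beta^2)^{1/2}$. Then $\frac12\le1-s\beta\le a\le\sqrt{1-s\nu}$. As in the preceding proof, (H) holds with $a_{i,i+1}=a$, $d_i=s\beta$ and all other constants zero. Since $q=a^3\le a^2\le1-s\nu$, we get
$$\kappa(T_i)\le\beta/\nu,\qquad \kappa(P_i)\le(s\nu)^{-1/2}.$$

For the lower bounds, use (H) with $a_{i,i+1}=1-s\nu\ge\frac34$, $d_i=s(\beta-\nu)/2$ and all other constants zero. These constants force $T_i$ to be $\nu$-strongly monotone and $\beta$-Lipschitz. The systems constructed in Theorem 3.2 for $T_i$ and $P_C$ then have $f_i=g_i=I$. For these constants,
$$\kappa(T_i)\ge\frac{3\beta}{64\nu},\qquad \kappa(P_i)\ge\frac1{\sqrt{3s\nu}}\ge\frac2{\sqrt3}.$$
Now apply the two displayed bounds of Remark 3.3. □

For comparison, apply [6, Algorithm 2.1] with $f_i=g_i=I$, $T_i=\nu I$ and $C=H$. After the first step, each iteration multiplies the error by at least $(1-s\nu)^3$, whatever the relaxation parameters in $[0,1]$. That algorithm thus needs $\Omega((s\nu)^{-1}\log(1/\varepsilon))$ evaluations of every mapping, and $(s\nu)^{-1}\ge\beta^2/\nu^2$. Corollary 3.5 reduces both coefficients of $\log(1/\varepsilon)$ to at most the order of their square root, and makes the one for $T_i$ independent of $s$.

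The statement of [6, Theorem 3.1] also allows equality in (3.6), but it fails in that case. Take $H=C=\mathbb R$, $f_i=g_i=I$, $T_i=2I$, $s_i=1$, and all relaxation parameters equal to one. With $\beta_i=2$ and $\delta_i=2+4\gamma_i$, we have $\theta_1=\theta_4=\theta_7=1$, and the other $\theta_j$ can be taken to be zero. After the first step, the iterates change sign at every iteration, so they need not converge. Standard Tikhonov regularization restores convergence.

**Corollary 3.6.** *Assume* (H). *Suppose that $N$ is irreducible, that $\operatorname{spr}(N)=1$, and that* (1.1) *has a solution. For each $n\ge1$, divide all $U_i$ and $V_i$ by $1+1/n$. Run Algorithm* 2.2 *on the resulting system from a fixed $x^0$ until $\Gamma2^{-k}\le1/n$, with $\Gamma$ computed for that system. Then the outputs converge strongly to a solution of* (1.1).

*Proof.* Using positive Perron vectors, rescale so that $N\mathbf 1=\mathbf 1$ and $N^{\mathsf T}\pi=\pi$. Irreducibility gives $\mu_i>0$. The matrix of each modified system has all row sums less than one, so Theorem 3.1 applies to it. Let $x^{(n)}$ be its solution.

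Each $g_i$ is a bijection with a $\mu_i^{-1}$-Lipschitz inverse. Write $g=(g_i)_i$ and $F=((U_i+V_i)\circ g^{-1})_i$. By the Cauchy–Schwarz inequality,
$$\|\Delta F_i\|^2\le\mu_i\sum_jN^\circ_{ij}\mu_j^{-2}\|\Delta w_j\|^2.$$
Hence $F$ is nonexpansive for the Hilbert norm $(\sum_i\pi_i\mu_i^{-1}\|w_i\|^2)^{1/2}$.

Let $\mathcal M$ be the sum of $I-F$ and the normal cone operator of $\prod_iC_i$. It is maximally monotone, and its zeros are the images under $g$ of the solutions of (1.1). The point $w^{(n)}=g(x^{(n)})$ satisfies
$$0\in\mathcal Mw^{(n)}+n^{-1}w^{(n)}.$$
For a maximally monotone operator with a zero, such points converge strongly to the zero of least norm [21, Theorem 23.44]. So $x^{(n)}$ converges to a solution. The $n$th output is within $n^{-1}\|x^0-x^{(n)}\|_\infty$ of $x^{(n)}$, and therefore has the same limit. □

**Remark 3.7.** Theorem 3.1 and Corollary 3.6 cover all the constants allowed by (3.6), except when $\theta_3=1$. In that degenerate case, (3.6) forces some $f_i-s_iT_i$ to be constant.

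If the operators are given only on $C$, as in [6], compose $U_i,V_i,W_i$ with $P_C$ in each variable. Then (H) holds with $d_i=a_{i,i+1}$, and every solution in $C^3$ solves the extended system. Under strict inequality in (3.6), the algorithm thus converges to the solution assumed in [6]. Each operator evaluation then costs an extra projection, so the separate projection count requires operators defined on all of $H$.

**Remark 3.8.** When the $T_i$ depend on several unknowns, the counts need not be governed by $\operatorname{spr}(N)$. Let $f_i=g_i=I$, let $0<\eta<\frac12$, and take
$$N=\begin{pmatrix}0&1-2\eta&\eta\\1&0&0\\1&0&0\end{pmatrix}.$$
Then $\operatorname{spr}(N)=\sqrt{1-\eta}$, while $G_{11}=1/\eta$, $G_{13}=1$ and $G_{33}=2$. So $\kappa(P_1)=\eta^{-1/2}$, but $\kappa(T_3)\le1$ and $\kappa(P_3)=\sqrt2$. As $\eta\to0$, the third inequality is still visited only a bounded number of times per cycle.
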